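\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Kb}{\overline{K}}

\begin{document}

\title{An elementary proof of the decay law for wide quantum neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The training error of a wide random quantum neural network is predicted to decay exponentially, at a rate set by the quantum neural tangent kernel. Liu \emph{et al.} derived this law and its conditions of validity from the mean and variance of the kernel and of its meta-kernel, using computer-assisted unitary integrals of order up to six. Here we give a short proof that can be checked by hand. A gradient component factors exactly into two quantum uncertainties and one coordinate of a random unit vector, so no Weingarten calculus is needed. We obtain the same results under the same hypotheses, with error terms uniform in the observable, together with their extension to supervised learning. For circuits with Haar-random layers, observables with a spread-out spectrum and targets near the mean output, we also prove the decay law in continuous time without assuming a frozen kernel.
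\end{abstract}

\maketitle

Wide classical neural networks can be studied analytically because their training is governed by one nearly deterministic object, the neural tangent kernel~\cite{jacot}. Its counterpart for parameterized quantum circuits is the quantum neural tangent kernel (QNTK)~\cite{qntk,shirai}. Since large quantum models are hard to test, formulas for this kernel are a useful guide to how quickly they learn.

Liu, Najafi, Sharma, Tacchino, Jiang and Mezzacapo~\cite{liu} found such formulas for random circuits. The mean of the QNTK fixes the decay rate of the training error, and is a sum of the gradient variances familiar from barren plateaus~\cite{mcclean}. The hard part is to show that the fluctuations of the kernel and the second-order correction are small. Ref.~\cite{liu} does so by expanding products of commutators, at one point into 768 traces, and integrating them with Weingarten functions and computer algebra~\cite{rtni}.

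Several later works are close to ours. You \emph{et al.}~\cite{you1,you2} used the independence of Haar-conjugated generators to prove convergence at large depth, and showed that the kernel can drift during training. Zhang \emph{et al.}~\cite{zhang} revisited the fluctuations of the kernel by fourth-order Haar integration. Garc\'ia-Mart\'in \emph{et al.}~\cite{garcia} and Anschuetz~\cite{anschuetz} found limiting distributions at large dimension, the latter including product forms for gradients and Hessians. Miao and Barthel~\cite{miao} gave an elementary identity between cost and gradient variances, which concerns second moments only.

In this article we reprove the main theorem of Ref.~\cite{liu} from one exact factorization of the gradient. It reduces the averages over random unitaries to averages over a single random vector. Its ingredients are standard: the Aharonov--Vaidman decomposition~\cite{av} and the use of Gaussians to integrate over a sphere~\cite{folland}.

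We first describe the model and state the theorem, whose three parts give the decay rate and the two concentration conditions. We then turn to supervised learning and to circuits with Haar-random layers. All proofs are in the Supplemental Material, where Secs.~\ref{s:grad}--\ref{s:conc} contain the whole proof of the main theorem.

\medskip
{\it The kernel and the decay rate.---}On a Hilbert space of dimension $D\ge2$, consider
\begin{equation}
U(\vec\theta)=W_1e^{i\theta_1X_1}\cdots W_Le^{i\theta_LX_L}\,W_{L+1},\qquad
\varepsilon=\av{U^\dagger OU}_{\Psi_0}-O_0,
\end{equation}
where $\av{A}_\phi=\langle\phi|A|\phi\rangle$ and the $W_\ell$ are unparameterized gates. The gate $W_{L+1}$ lets the last parameter have a random block on each side. After shifting the target $O_0$, we take the observable $O\neq0$ to be traceless, and write $T_n=\Tr(O^n)$. As in the fluctuation calculations of Ref.~\cite{liu}, the Hermitian generators are of Pauli type: $X_\ell^2=I$ and $\Tr X_\ell=0$. (Sections~\ref{s:mean} and \ref{s:var} also cover arbitrary generators.) Constants in $\cO(\cdot)$ do not depend on $D$, $L$ or $O$.

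Put $g_\ell=\partial_\ell\varepsilon$ and $h_{k\ell}=\partial_k\partial_\ell\varepsilon$. One step $\delta\theta_\ell=-\eta\varepsilon g_\ell$ of gradient descent on $\varepsilon^2/2$ gives
\begin{equation}\label{taylor}
\delta\varepsilon=-\eta K\varepsilon+\tfrac12\eta^2\mu\,\varepsilon^2+\cdots,\qquad
K=\sum_\ell g_\ell^2,\qquad \mu=\sum_{k,\ell}g_kg_\ell h_{k\ell}.
\end{equation}
Here $K$ is the QNTK and $\mu$ is the meta-kernel, or dQNTK. The \emph{frozen dynamics} keeps the first term, with $K$ held at its initial value, so that $\varepsilon(t)=(1-\eta K)^t\varepsilon(0)$.

Cut the circuit into blocks by setting $V_{-,\ell}=W_1e^{i\theta_1X_1}\cdots W_\ell e^{i\theta_\ell X_\ell}$, $U=V_{-,\ell}V_{+,\ell}$ and $V_{-,\ell}=V_{-,k}V_{k,\ell}$. With $\phi_\ell=V_{+,\ell}\Psi_0$ and $V_{\ell,\ell}=I$, differentiation gives
\begin{equation}\label{derivs}
A_\ell=i[V_{-,\ell}^\dagger OV_{-,\ell},X_\ell],\qquad
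g_\ell=\av{A_\ell}_{\phi_\ell},\qquad
h_{k\ell}=\av{i[V_{k,\ell}^\dagger A_kV_{k,\ell},X_\ell]}_{\phi_\ell}\quad(k\le\ell).
\end{equation}
Ref.~\cite{liu} averages these expressions by treating the blocks $V_{\pm,\ell}$ and $V_{k,\ell}$ $(k<\ell)$ as independent unitary $n$-designs, and we adopt the same hypothesis. We write $\Kb=\E K$, and $\Delta K$ and $\Delta\mu$ for the standard deviations.

The first part of the theorem needs independence only within a layer.

\smallskip\noindent
{\bf (i)} {\it If $V_{-,\ell}$ and $V_{+,\ell}$ are independent 2-designs for each $\ell$, then}
\begin{equation}\label{mean}
\Kb=\frac{2LD\,T_2}{(D+1)(D^2-1)},\qquad\text{so}\qquad
\gamma\equiv\eta\Kb=\frac{2\eta L\,T_2}{D^2}\,[1+\cO(1/D)].
\end{equation}

\medskip
{\it Concentration and range of validity.---}The other two parts control the replacement of $K$ by $\Kb$ and the neglect of $\mu$.

\smallskip\noindent
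{\bf (ii)} {\it If the blocks are independent 4-designs, then}
\begin{equation}\label{var}
\Delta K^2=\frac{L}{D^4}\,(8T_2^2+12T_4)\,[1+\cO(1/D)],\qquad
\frac{\Delta K}{\Kb}\le\sqrt{\frac{11}{L}}.
\end{equation}

\noindent
{\bf (iii)} {\it If the blocks are independent 6-designs, then}
\begin{equation}\label{meta}
\E\mu=0,\qquad \Delta\mu^2=\frac{32L^2\,T_2^3}{D^6}\,[1+\cO(1/L+1/D)].
\end{equation}

The decay law follows. Let $0<\delta\le1/2$ and $\gamma\le1/3$. With probability at least $1-11/(L\delta^2)$, the frozen dynamics satisfies
\begin{equation}\label{decay}
\varepsilon(t)=e^{-\gamma t\,[1+\cO(\delta+\gamma)]}\,\varepsilon(0)\qquad\text{for all }t.
\end{equation}
Outside a further event of probability at most $r^{-2}$, the ratio of the second term of Eq.~\eqref{taylor} to the first is $\cO(r\eta|\varepsilon|\sqrt{T_2}/D)$. For errors of order one, these are the concentration conditions of Ref.~\cite{liu}:
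\begin{equation}\label{cond}
1/\sqrt L\ll1,\qquad \eta\sqrt{T_2}/D\ll1.
\end{equation}
Our normalizations agree with the Supplemental Material of Ref.~\cite{liu}. Its main text drops the factor 2 in $\gamma$ and includes a factor $\eta$ in $\Delta\mu$.

All three parts come from the identity
\begin{equation}\label{key}
g_\ell=2\sqrt{v_\psi(O)\,v_\phi(X_\ell)}\;\xi,\qquad v_\psi(B)\equiv\av{B^2}_\psi-\av{B}_\psi^2,
\end{equation}
which holds for Haar-random blocks. The states $\psi$ and $\phi$ are uniformly distributed, $\xi$ is one real coordinate of a uniform unit vector in $\mathbb C^{D-1}$, and the three are independent. By Eq.~\eqref{derivs}, an off-diagonal Hessian entry is itself a gradient component, with $A_k$ in place of $O$. The same identity therefore handles $\mu$.

\medskip
{\it Extension to supervised learning.---}With several inputs and observables the QNTK is a matrix. Take two input states $\Psi_1,\Psi_2$ with $\sigma=|\langle\Psi_1|\Psi_2\rangle|^2$, and two traceless observables $O_1,O_2$. The corresponding entry is $K_{12}=\sum_\ell g_\ell^{(1)}g_\ell^{(2)}$, where $g^{(j)}$ is the gradient for the pair $(\Psi_j,O_j)$. Under the hypotheses of (i) and (ii), respectively, we recover the formulas of Ref.~\cite{liu} in the form
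\begin{align}
\Kb_{12}&=\frac{2LD\,(D\sigma-1)}{(D^2-1)^2}\Tr(O_1O_2),\label{smean}\\
\Delta K_{12}^2&=\frac{4L}{D^4}\Big\{[1+\cO(1/D)]\Tr(O_1^2)\Tr(O_2^2)+\sigma^2\Tr^2(O_1O_2)\nonumber\\
&\hspace{4em}+2\sigma\Tr(O_1^2O_2^2)+\sigma^2\Tr(O_1O_2O_1O_2)\Big\}.\label{svar}
\end{align}
An entry with nonzero mean thus has relative fluctuations proportional to $L^{-1/2}$. For one observable and $m$ orthonormal inputs, Eq.~\eqref{smean} is $2LDT_2/(D^2-1)^2$ times the matrix $DI-\mathbf 1\mathbf 1^{\mathsf T}$. This matrix has the eigenvalue $D$ with multiplicity $m-1$, and one slow mode with eigenvalue $D-m$.

\medskip
{\it Circuits with Haar-random layers.---}Independence between different layers is an idealization, since in an actual circuit $V_{-,\ell}V_{+,\ell}=U$ for every $\ell$. Equation~\eqref{key} also shows what this idealization leaves out. Let the gates $W_\ell$ be independent and Haar random, as in the simulations of Ref.~\cite{liu}, and let the initial angles be independent and uniform. Then Eq.~\eqref{mean} is unchanged, while
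\begin{equation}\label{true}
\Big(\frac{\Delta K}{\Kb}\Big)^2_{\rm circuit}
=\Big(\frac{\Delta K}{\Kb}\Big)^2_{\rm independent}
+\Big(1-\frac1L\Big)\Big[\frac{T_4}{T_2^2}+\cO(1/D)\Big].
\end{equation}
A correction of this kind appears in Ref.~\cite{zhang}. It is $\cO(1/D)$ for a Pauli observable. For the traceless part of a rank-one projector it is of order one, and $K$ does not concentrate.

When the correction is small, the frozen-kernel assumption can be removed for nearby targets. Let $s=\sqrt{T_2}/D$, which is the size of a typical initial output, and train in continuous time, $d\vec\theta/dt=-\eta\varepsilon\nabla\varepsilon$. If $L\to\infty$, $T_4/T_2^2\to0$ and $O_0/s$ stays bounded, then
\begin{equation}\label{flow}
\sup_{t\ge0}\Big|\frac{\varepsilon(t)}{\varepsilon(0)}-e^{-\gamma t}\Big|\longrightarrow0\quad\text{in probability}.
\end{equation}
No relation between $L$ and $D$ is required. Some restriction on $O_0$ is necessary, because the kernel drifts when the target is distant~\cite{you2,zhang}.

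\medskip
{\it Discussion.---}The observable and the generator enter a gradient component only through their uncertainties. Keeping these factors intact, instead of expanding commutators, is what shortens the proof. It also gives $\Delta K$ exactly in every dimension. Part (iii) remains a statement about independent blocks, as in Ref.~\cite{liu}, and we do not claim it for correlated layers. It would be interesting to extend Eq.~\eqref{flow} to discrete time, and to find the largest range of targets for which it holds.

\clearpage
\appendix
\begin{center}{\Large\bf Supplemental Material}\end{center}

Section~\ref{s:grad} establishes the factorization. Sections~\ref{s:mean}, \ref{s:var} and \ref{s:meta} prove parts (i), (ii) and (iii), and Sec.~\ref{s:conc} deduces the decay law. Sections~\ref{s:sup} and \ref{s:haar} treat the two extensions and are not used in the main theorem.

The terms of $K$, $K^2$, $\mu$ and $\mu^2$ have degree at most $2$, $4$, $3$ and $6$ in the entries of any one block, and the same degree in their conjugates. By the definition of a design, we may therefore take the blocks to be Haar random.

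\section{Random vectors and the gradient}\label{s:grad}

Let $\zeta$ be a standard complex Gaussian vector in $\mathbb C^D$. Its direction $\psi=\zeta/|\zeta|$ is uniform and independent of its length, and $\E|\zeta|^{2n}=(D)_n\equiv D(D+1)\cdots(D+n-1)$. Wick's rule for $\zeta$ therefore gives
\begin{equation}\label{wick}
\E\prod_{j=1}^n\av{B_j}_\psi=\frac1{(D)_n}\sum_{\pi\in S_n}\ \prod_{\text{cycles }(j_1\dots j_r)\text{ of }\pi}\Tr(B_{j_1}\cdots B_{j_r}).
\end{equation}
For traceless Hermitian $B$, put $b_n=\Tr(B^n)$ and $m_n(B)=\E\,v_\psi(B)^n$. Note that $|b_n|\le b_2^{n/2}$. Equation~\eqref{wick} gives
\begin{align}
\E\av{B}_\psi^2&=\frac{b_2}{(D)_2},\qquad m_1(B)=\frac{b_2}{D+1},\qquad m_3(B)\le\E\av{B^2}_\psi^3\le\frac{6b_2^3}{D^3},\label{m1}\\
m_2(B)&=\frac{b_2^2+b_4}{(D)_2}-\frac{2(b_2^2+2b_4)}{(D)_3}+\frac{3b_2^2+6b_4}{(D)_4}
=\frac{(D^2+3D+3)\,b_2^2+D(D+1)\,b_4}{(D)_4}.\label{m2}
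\end{align}
For a Pauli-type generator $b_2=b_4=D$, so $m_1(X)=D/(D+1)$ and $m_2(X)=1+\cO(1/D)$. Also $m_3(X)\le1$.

Equation~\eqref{wick} further gives $\E\av{B}_\psi^{2n}\le(2n)!\,b_2^n/D^{2n}$. By polarization, any matrix element is a combination of four diagonal ones. Hence, for Haar-random $V$, unit vectors $x,y$ and fixed $n$,
\begin{equation}\label{entry}
\E|\langle x|V^\dagger BV|y\rangle|^{2n}=\cO(b_2^n/D^{2n}).
\end{equation}

\noindent{\bf Lemma.} {\it Fix Hermitian $B,X$ and a unit vector $\phi$. Let $V$ be Haar random and $\psi=V\phi$. Then
\begin{equation}
\av{i[V^\dagger BV,X]}_\phi=2\sqrt{v_\psi(B)\,v_\phi(X)}\;\xi,
\end{equation}
where $\xi$ is independent of $\psi$ and is distributed as one real coordinate of a uniform unit vector in $\mathbb C^{D-1}$.}

\smallskip\noindent{\it Proof.} Following Ref.~\cite{av}, write
\[
X\phi=\av{X}_\phi\,\phi+\sqrt{v_\phi(X)}\,\phi',\qquad
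B\psi=\av{B}_\psi\,\psi+\sqrt{v_\psi(B)}\,\psi',
\]
with unit vectors $\phi'\perp\phi$ and $\psi'\perp\psi$, the latter a function of $\psi$. The left side of the claim is $-2\operatorname{Im}\langle B\psi|VX\phi\rangle$. The components along $\psi$ contribute a real number to this inner product, so the claim holds with $\xi=-\operatorname{Im}\langle\psi'|V\phi'\rangle$. Given $\psi$, Haar invariance makes $V\phi'$ uniform on the unit sphere of $\psi^\perp\cong\mathbb C^{D-1}$. The conditional law of $\xi$ is thus the stated one for every $\psi$. \hfill$\square$

\smallskip
Passing to a Gaussian vector again, $\E(2\xi)^{2n}=a_n/(D-1)_n$, where $a_1,a_2,a_3=2,12,120$ are the even moments of a centered real Gaussian of variance 2. For traceless $B$ and fixed $\phi$, the lemma gives
\begin{equation}\label{second}
\E_V\av{i[V^\dagger BV,X]}_\phi^2=\frac{2\Tr(B^2)}{D^2-1}\,v_\phi(X).
\end{equation}
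The joint law of $(\psi,\xi)$ does not depend on $\phi$. Taking $V=V_{-,\ell}$ and $\phi=\phi_\ell$ therefore proves Eq.~\eqref{key}, and
\begin{equation}\label{moments}
\E g_\ell^{2n}=\frac{a_n}{(D-1)_n}\,m_n(O)\,m_n(X_\ell).
\end{equation}

\section{Average QNTK}\label{s:mean}

The trace of a generator contributes only a global phase, so a general Hermitian generator may be taken traceless. Equation~\eqref{moments} with $n=1$ then gives
\begin{equation}
\Kb=\frac{2T_2}{(D-1)(D+1)^2}\sum_\ell\Tr(X_\ell^2).
\end{equation}
For $\Tr(X_\ell^2)=D$ this is Eq.~\eqref{mean}.

\section{QNTK fluctuations}\label{s:var}

The $g_\ell$ are independent, so Eq.~\eqref{moments} with $n=1,2$ gives, for arbitrary generators,
\begin{equation}
\Delta K^2=\sum_\ell\left[\frac{12\,m_2(O)\,m_2(X_\ell)}{D(D-1)}-\frac{4\,m_1(O)^2\,m_1(X_\ell)^2}{(D-1)^2}\right].
\end{equation}
For Pauli-type generators, Eqs.~\eqref{m1} and \eqref{m2} show that the two terms are $12(T_2^2+T_4)/D^4$ and $4T_2^2/D^4$, up to $\cO(T_2^2/D^5)$. This proves the first formula in Eq.~\eqref{var}. The same equations give
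\begin{equation}\label{ratio}
\frac{m_2(B)}{m_1(B)^2}=1+\frac{(D+1)^2}{(D+2)(D+3)}\,\frac{b_4}{b_2^2}-\frac{D^2-3}{D(D+2)(D+3)}\le2.
\end{equation}
Thus $\E g_\ell^4\le12(\E g_\ell^2)^2$, and $\Delta K^2\le11\Kb^2/L$.

\section{dQNTK}\label{s:meta}

Write
\begin{equation}
\mu=\sum_\ell d_\ell+2\sum_{k<\ell}e_{k\ell},\qquad d_\ell=g_\ell^2h_{\ell\ell},\qquad e_{k\ell}=g_kg_\ell h_{k\ell}.
\end{equation}

{\it Diagonal terms.} Replace $V_{-,\ell}$ by $V_{-,\ell}e^{i\alpha X_\ell}$, which does not change its law. As functions of $\alpha$, the quantities $g=g_\ell$ and $h=h_{\ell\ell}$ satisfy $g'=h$ and $h'=-4g$. The second relation holds because $[[[B,X],X],X]=4[B,X]$ when $X^2=I$. Averages do not depend on $\alpha$, so the derivatives $(g^3)'=3g^2h$ and $(g^5h)'=5g^4h^2-4g^6$ have mean zero. With Eqs.~\eqref{moments} and \eqref{m1},
\begin{equation}\label{diag}
\E d_\ell=0,\qquad \E d_\ell^2=\tfrac45\,\E g_\ell^6=\cO(T_2^3/D^6).
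\end{equation}

{\it Orthogonality.} The block $V_{k,\ell}$ occurs in no term other than $e_{k\ell}$. Averaging over it turns $V_{k,\ell}^\dagger A_kV_{k,\ell}$ into a multiple of the identity, which commutes with $X_\ell$. Hence $e_{k\ell}$ has mean zero and is orthogonal to every other term. The $d_\ell$ are independent and centered. Therefore
\begin{equation}\label{pyth}
\E\mu=0,\qquad \E\mu^2=\sum_\ell\E d_\ell^2+4\sum_{k<\ell}\E e_{k\ell}^2.
\end{equation}

{\it Off-diagonal terms.} Condition on $V_{-,k}$ and $V_{+,\ell}$. This fixes the two independent quantities $N=\Tr(A_k^2)$ and $w=v_{\phi_\ell}(X_\ell)$. The factors $g_k$, $g_\ell$ and $h_{k\ell}$ now depend on three different blocks, namely $V_{+,k}$, $V_{-,\ell}$ and $V_{k,\ell}$. Since $A_k$ is traceless, Eqs.~\eqref{m1} and \eqref{second} give their mean squares, and
\begin{equation}\label{off}
\E e_{k\ell}^2=\E\left[\frac{N}{D(D+1)}\cdot\frac{2T_2\,w}{D^2-1}\cdot\frac{2Nw}{D^2-1}\right]
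=\frac{4T_2\,\E N^2}{D^6}\,[1+\cO(1/D)].
\end{equation}

It remains to see that $N$ is close to $2T_2$. Put $Y=V_{-,k}X_kV_{-,k}^\dagger$ and work in an eigenbasis of $O$, with eigenvalues $\lambda_a$. Then $N=2T_2-2S$, where $S=\Tr(OYOY)=\sum_{a,b}\lambda_a\lambda_b|Y_{ab}|^2$, and
\[
\E S^2=\sum_{a,b,c,d}\lambda_a\lambda_b\lambda_c\lambda_d\;\E\big(|Y_{ab}|^2|Y_{cd}|^2\big).
\]
The last average is $\cO(D^{-2})$ by Eq.~\eqref{entry} and Cauchy--Schwarz. The law of $Y$ is invariant under permutations of the basis, so this average depends only on which of the four indices coincide. For each such pattern, inclusion--exclusion writes the sum of $\lambda_a\lambda_b\lambda_c\lambda_d$ as a fixed combination of $T_1^4$, $T_1^2T_2$, $T_1T_3$, $T_2^2$ and $T_4$. This is $\cO(T_2^2)$ because $T_1=0$. Hence $\E S^2=\cO(T_2^2/D^2)$, and $\E N^2=4T_2^2\,[1+\cO(1/D)]$.

Inserting Eqs.~\eqref{diag} and \eqref{off} into Eq.~\eqref{pyth} gives
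\begin{equation}
\Delta\mu^2=\frac{T_2^3}{D^6}\Big\{32L(L-1)\,[1+\cO(1/D)]+\cO(L)\Big\},
\end{equation}
which proves Eq.~\eqref{meta}.

\section{Concentration conditions and exponential decay}\label{s:conc}

By Chebyshev's inequality and Eq.~\eqref{var}, $|K-\Kb|\le\delta\Kb$ with probability at least $1-11/(L\delta^2)$. On this event $\eta K\le1/2$, so $-\log(1-\eta K)=\gamma\,[1+\cO(\delta+\gamma)]$. This is Eq.~\eqref{decay}. Likewise $|\mu|\le r\Delta\mu$ with probability at least $1-r^{-2}$. On both events, the ratio of the two terms in Eq.~\eqref{taylor} is
\begin{equation}
\frac{\eta|\varepsilon\mu|}{2K}\le r\eta|\varepsilon|\,\frac{\Delta\mu}{\Kb}=\cO\big(r\eta|\varepsilon|\sqrt{T_2}/D\big).
\end{equation}
This gives Eq.~\eqref{cond} and completes the proof of the main theorem.

\section{Supervised learning}\label{s:sup}

The layers contribute equally to the mean and to the variance. We fix one layer, drop its index, and write $g_j$ for $g^{(j)}_\ell$.

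\subsection{Average kernel}

Suppose that the law of a random unit vector $\chi$ is invariant under the unitaries that fix $\phi$, and that $\E|\langle\phi|\chi\rangle|^2=\sigma$. With $P=|\phi\rangle\langle\phi|$, invariance gives $\E|\chi\rangle\langle\chi|=\sigma P+(1-\sigma)(I-P)/(D-1)$. So for traceless $A$,
\begin{equation}\label{overlap}
\E\av{A}_\chi=\frac{D\sigma-1}{D-1}\,\av{A}_\phi.
\end{equation}
Apply this to $\chi=V_+\Psi_2$, conditionally on $V_-$ and $\phi=V_+\Psi_1$. It shows that $\Kb_{12}$ is $(D\sigma-1)/(D-1)$ times its value for equal inputs. That value is symmetric and bilinear in $O_1,O_2$, so it is Eq.~\eqref{mean} with $\Tr(O_1O_2)$ in place of $T_2$. This proves Eq.~\eqref{smean}.

\subsection{Fluctuations}

We may assume $D\ge4$. We replace four nearly orthonormal random vectors by Gaussian ones, a standard device also used in Ref.~\cite{anschuetz}. Write $\Psi_j=Z_0c_j$, with $Z_0$ a $D\times2$ isometry and $c_j\in\mathbb C^2$. Let $Z=V_+Z_0$, and form the $D\times4$ matrix $F=V_-(Z,\,XZ)$. Then
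\begin{equation}
g_j=\Tr(F^\dagger O_jF\,C_j),\qquad C_j=\begin{pmatrix}0&-i\\ i&0\end{pmatrix}\otimes c_jc_j^\dagger.
\end{equation}
Let $\Gamma$ be a $D\times4$ matrix of independent centered complex Gaussians of variance $1/D$. The laws of $F$ and $\Gamma$ are invariant under left multiplication by unitaries. By polar decomposition, each is distributed as $QR$, where $Q$ is a Haar isometry and $R\ge0$ is independent of $Q$.

In both cases the entries of $R^2-I$ have mean zero and $p$-norm $\cO(D^{-1/2})$ for each fixed $p$. For $F$ this is Eq.~\eqref{entry} applied to $Z^\dagger XZ$, and for $\Gamma$ the entries are averages of $D$ independent centered variables. Now $\|R-I\|\le\|R^2-I\|$ and $2(R-I)=(R^2-I)-(R-I)^2$. So $R-I$ obeys the same moment bounds and has mean $\cO(1/D)$.

Put $\mathcal T=\Tr(O_1^2)\Tr(O_2^2)$. By Eq.~\eqref{entry} and H\"older's inequality, $\E_Q\,g_1^2g_2^2$ is a polynomial of degree 8 in the entries of $R$, with coefficients $\cO(\mathcal T/D^4)$. Expanding it about $R=I$ shows that replacing $F$ by $\Gamma$ changes $\E g_1^2g_2^2$ by $\cO(\mathcal T/D^5)$.

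After this replacement, $Dg_j$ is the quadratic form of the traceless matrix $M_j=O_j\otimes C_j^{\mathsf T}$ in a standard Gaussian vector. Wick's rule gives
\begin{equation}
D^4\,\E g_1^2g_2^2=\Tr(M_1^2)\Tr(M_2^2)+2\Tr^2(M_1M_2)+4\Tr(M_1^2M_2^2)+2\Tr(M_1M_2M_1M_2)+\cO(\mathcal T/D).
\end{equation}
Each trace factorizes, with $\Tr(C_j^2)=2$, $\Tr(C_1C_2)=\Tr(C_1^2C_2^2)=2\sigma$ and $\Tr(C_1C_2C_1C_2)=2\sigma^2$. Subtracting $(\Kb_{12}/L)^2$ from $\E g_1^2g_2^2$ and multiplying by $L$ proves Eq.~\eqref{svar}.

\section{Haar-random layers}\label{s:haar}

\subsection{Fluctuations}

For fixed angles, each of $V_{-,1},\dots,V_{-,L},U$ contains one new Haar factor. These unitaries are therefore independent and Haar random, as observed in Refs.~\cite{you1,you2}. In particular, each pair $(V_{-,\ell},V_{+,\ell})$ is an independent Haar pair, and Eq.~\eqref{moments} still holds.

Put $\psi=U\Psi_0$ and $Y_\ell=V_{-,\ell}X_\ell V_{-,\ell}^\dagger$. Given $\psi$, the components $g_\ell=\av{i[O,Y_\ell]}_\psi$ are independent. Equation~\eqref{second}, with observable and generator exchanged, gives $\E(g_\ell^2\,|\,\psi)=2D\,v_\psi(O)/(D^2-1)$. For $k\ne\ell$ it follows that
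\begin{equation}
\operatorname{Cov}(g_k^2,g_\ell^2)=\Big(\frac{\Kb}{L}\Big)^2\Big[\frac{m_2(O)}{m_1(O)^2}-1\Big].
\end{equation}
Summing over $k\neq\ell$ and using Eq.~\eqref{ratio} proves Eq.~\eqref{true}. Since $T_4/T_2^2\ge1/D$, the hypotheses of Eq.~\eqref{flow} imply $D\to\infty$ and $\Delta K/\Kb\to0$.

\subsection{Decay without a frozen kernel}

We carry this concentration along the trajectory using the Jacobian of the flow, a classical method for differential equations (see, e.g., Ref.~\cite{cruzeiro}).

Let $z=\av{O}_\psi=\varepsilon+O_0$ and $z_\ell=\av{O}_{Y_\ell\psi}$, so that $\partial_\ell^2z=2z_\ell-2z$. By Eq.~\eqref{m1}, $\E z^2=\E z_\ell^2\le s^2$. Given $\psi$, the $z_\ell$ are independent, and Eq.~\eqref{overlap} with $\sigma=1/(D+1)$ shows that their mean is $-z/(D^2-1)$. Hence the Laplacian in $\vec\theta$ satisfies
\begin{equation}\label{lap}
|\nabla^2z|\le3L|z|+|\rho|,\qquad \rho=2\sum_\ell\big[z_\ell-\E(z_\ell|\psi)\big],\qquad \E|\rho|\le2s\sqrt L.
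\end{equation}

For fixed gates, let $\Phi_\tau$ be the flow of $\nabla z$ on the torus of angles, and let $J$ be its Jacobian determinant. Along the flow, $dz/d\tau=K$ and $dJ/d\tau=J\,\nabla^2z$. The initial angles are uniform, so a change of variables gives $\E[J\,f\circ\Phi_\tau]=\E f$ for every nonnegative function $f$ of the angles and gates.

Fix $0<\delta<1$ and a constant $M\ge1$ with $|O_0|\le Ms$. Put $\tau_*=3Ms/\Kb$ and $c=\frac12e^{-9M^2}$. Equation~\eqref{mean} gives $\Kb\ge Ls^2$, so $\tau_*\le3M/(Ls)$. Thus
\begin{equation}
\E\int_{-\tau_*}^{\tau_*}J|\rho|\,d\tau\le\frac{12M}{\sqrt L},\qquad
\E\int_{-\tau_*}^{\tau_*}J|K-\Kb|\,d\tau\le6Ms\,\frac{\Delta K}{\Kb}.
\end{equation}
By Markov's inequality, with probability at least $1-M^{-2}-o(1)$, the first integral is at most $c$, the second is at most $c\delta s$, and the initial output obeys $|z|\le Ms$. We work on this event.

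The training trajectory is $\Phi_{\tau(t)}(\vec\theta(0))$, where $\dot\tau=-\eta\varepsilon$ and $\tau(0)=0$. Since $\dot\varepsilon=-\eta K\varepsilon$, the error keeps its sign and does not grow. So $\tau$ is monotone and $|z|\le Ms$ throughout. As long as $|\tau|\le\tau_*$, Eq.~\eqref{lap} gives
\[
\frac{dJ}{d|\tau|}\ge-3LMs\,J-J|\rho|,\qquad\text{whence}\qquad J\ge e^{-3LMs\tau_*}-c\ge c.
\]
It follows that $u=\varepsilon(0)+\Kb\tau$ satisfies $|\varepsilon-u|=\big|\int_0^\tau(K-\Kb)\,d\tau'\big|\le\delta s$. Integrating $\dot u=-\gamma u-\gamma(\varepsilon-u)$ gives $|u-e^{-\gamma t}\varepsilon(0)|\le\delta s$. In particular $\Kb|\tau|\le|\varepsilon(0)|+\delta s<3Ms$, so $|\tau|$ never reaches $\tau_*$. Therefore
\[
|\varepsilon(t)-e^{-\gamma t}\varepsilon(0)|\le2\delta s\qquad\text{for all }t\ge0.
\]
Since $\delta$ can be arbitrarily small and $M$ arbitrarily large, $s^{-1}\sup_t|\varepsilon(t)-e^{-\gamma t}\varepsilon(0)|\to0$ in probability.

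Finally, the initial value of $z/s$ is distributed as $(D/|\zeta|^2)\sum_a\lambda_a(|\zeta_a|^2-1)/\sqrt{T_2}$. Because $T_4/T_2^2\to0$, Lyapunov's central limit theorem shows that this tends to a standard normal variable. Hence $s/|\varepsilon(0)|$ is bounded in probability, and Eq.~\eqref{flow} follows.

\end{document}
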